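# Geometric Adaptive Control on SO(3) with State Inequality Constraints from Attitude Measurements Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper presents a continuous, time-invariant adaptive controller that reorients a fully actuated rigid body under finitely many pointing constraints. It requires exact attitude measurements and imposes no torque limit. It uses no angular velocity measurement, no inertia matrix, and no model or bound of the disturbance. The disturbance may depend on time and state, provided that it is Lipschitz for bounded angular velocities and grows at most linearly with the angular velocity. For any positive gains, the constraints hold for every initial angular velocity and every initial attitude in the connected component of the strictly feasible set that contains the target. When the error function is a navigation function, which always exists, the body converges to rest at the target from almost every such initial state of the closed loop. If the disturbance on a body at rest at the target is constant, the adaptive gain is bounded along these solutions and the disturbance estimate converges. For a single sensor axis, we also show that no continuous attitude-feedback controller tolerates a growth exponent greater than one.

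## I. Introduction

A vehicle that carries optical instruments must turn through large angles without pointing them at bright objects. Its attitude evolves on the special orthogonal group SO(3), whose topology already excludes global asymptotic stabilization by continuous time-invariant feedback [2]. Pointing constraints add a further difficulty: an unknown torque or an unmeasured initial rate may drive the body into a forbidden region before any estimate has converged.

Artificial potentials give closed-loop solutions of the constrained problem [3], [4]. Kulumani, Poole and Lee [1] formulated a barrier potential directly on SO(3) and combined it with an adaptive law; see also [5]. Their main result, Proposition 5 of [1], gives Lyapunov stability, convergence of the attitude error vector and the angular velocity to zero, and a bounded estimate. The controller uses the angular velocity, the inertia matrix, and a disturbance model $W(R,\Omega)\Delta$ with $W$ known and bounded and $\Delta$ constant. The result is local, because its gain condition involves a bound on the derivative of the error vector, which diverges at the constraint boundary.

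Larger regions of convergence are available with velocity feedback. Navigation functions [6] exclude spurious minima, and stereographic projection carries Euclidean navigation methods to conic constraints on spheres [7]. Sawant and Tayebi [8] obtain safe, almost global stabilization of known second-order dynamics on spheres with separated star-shaped constraints. Barman, Kumar and Gupta [9] reach a neighborhood of the target on SO(3) in fixed time, assuming disjoint cones and a known disturbance bound. Verginis and Dimarogonas [10] obtain safe, almost global adaptive navigation in sphere and star worlds with unknown mass and friction. Under a general bounded disturbance they retain safety and ultimate boundedness of the potential gradient. All three of the last designs measure the velocity.

Without velocity measurements, damping can be injected through a passive filter [11]. Pointing constraints have been treated without rate measurements by a potential function in [12], and by a reference governor with a velocity observer in [13]. For unconstrained manipulators, adding integral action to a passive filter gives semiglobal regulation [14]. Derivative-free funnel controllers [15], [16] keep the error in a prescribed tube about a reference in Euclidean space. We know of no earlier controller that enforces pointing constraints from arbitrary initial rates when the rate, the inertia and a disturbance bound are all unavailable.

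This paper develops such a controller for disturbances that are Lipschitz at bounded rates and of linear growth. Constraint satisfaction is global on the feasible component of the target, and no gain condition is needed. Convergence to the target is almost global when the potential is a navigation function, even for time-varying disturbances. The cones may overlap and may refer to different body axes.

Several ingredients are known. The filter is of the type in [11], and the nondecreasing gain follows universal adaptive control [17]. Using the growth of a gain as damping in rescaled variables is due to the literature on dynamic high gain [18], [19]. Cross terms between attitude error and angular momentum appear in [1]. The new step is a Lyapunov estimate that combines these devices without any bound on the derivatives of the barrier near the boundary.

## II. Problem Formulation

### A. Attitude Dynamics

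Let $R\in\mathrm{SO}(3)$ be the attitude, and let $\Omega\in\mathbb R^3$ be the angular velocity in the body frame. The body obeys

$$
J\dot\Omega+\Omega\times J\Omega=u+d(t,R,\Omega),\qquad \dot R=R\hat\Omega. \tag{1}
$$

Here $u\in\mathbb R^3$ is the control torque, $\hat xy=x\times y$, and $\vee$ denotes the inverse of the hat map. The inertia matrix $J=J^T>0$ has smallest eigenvalue $\lambda_m$.

**Assumption 1.** For each $n$, the disturbance $d$ is Lipschitz on $[0,\infty)\times\mathrm{SO}(3)\times\{|\Omega|\le n\}$. There is a constant $D$ such that

$$
|d(t,R,\Omega)|\le D(1+|\Omega|). \tag{2}
$$

The controller knows none of $J$, $d$, $D$ and the Lipschitz constants. The disturbances of [1] satisfy Assumption 1 whenever $W$ is locally Lipschitz.

On $\mathbb R^{3\times3}$ we use the inner product $\langle A,B\rangle=\frac12\mathrm{tr}[A^TB]$ and its norm $|\cdot|$, so that $|\hat x|=|x|$. Operator norms are written $\|\cdot\|$.

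### B. State Inequality Constraints

For $i=1,\dots,N$, let $r_i$ be a unit vector fixed in the body, let $v_i$ be a unit vector fixed in space, and let $0<\theta_i<\pi$. We require

$$
r_i^TR^Tv_i<\cos\theta_i,\qquad i=1,\dots,N. \tag{3}
$$

This form covers both keep-out and keep-in cones. The desired attitude $R_d$ satisfies (3), and $\mathcal F$ denotes the connected component of the set (3) that contains $R_d$. No motion satisfying (3) can reach $R_d$ from another component.

The objective is to keep $R(t)$ in $\mathcal F$ and to steer $(R,\Omega)$ to $(R_d,0)$, measuring only $R$.

## III. Attitude Control on SO(3) with Inequality Constraints

We call a smooth function $\Psi:\mathcal F\to[0,\infty)$ an *error function* if its sublevel sets are compact, $\Psi(R_d)=0$, and its Hessian at $R_d$ is positive definite. The error vector $e_R(R)$ is defined by

$$
\tfrac{d}{ds}\Psi(R\exp(s\hat\eta))\big|_{s=0}=e_R\cdot\eta\qquad\text{for all }\eta\in\mathbb R^3.
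$$

The product of a trace function and a logarithmic barrier used in [1] is an error function. An error function is *Morse* if all its critical points are nondegenerate. It is a *navigation function* if, in addition, $R_d$ is its only local minimum.

Navigation functions on $\mathcal F$ follow from the results of Koditschek and Rimon [6]. There is a closed form when all $r_i$ equal one axis $r$ and the closed caps $\{p\in\mathsf S^2:p\cdot v_i\ge\cos\theta_i\}$ are disjoint. In that case, as in [7], let $\Pi$ be the stereographic projection from $v_1$. It maps the complement of the caps onto a disc with center $y_1$ and radius $a_1$, from which discs with centers $y_i$ and radii $a_i$, $i\ge2$, have been removed. Put $p_d=R_dr$ and

$$
\beta(y)=(a_1^2-|y-y_1|^2)\prod_{i\ge2}(|y-y_i|^2-a_i^2),\qquad
\varphi(p)=\frac{|\Pi(p)-\Pi(p_d)|^2}{\beta(\Pi(p))^{1/n}}.
$$

**Proposition 1 (Attitude Error Function).**

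(i) For any constraints (3), there is a navigation function on $\mathcal F$.

(ii) For a single axis and disjoint closed caps, the function

$$
\Psi(R)=\varphi(Rr)+\mu\left(1+2r^TR_d^TRr-\mathrm{tr}[R_d^TR]\right) \tag{4}
$$

is a navigation function if the integer $n$ is large enough and then $\mu>0$ is small enough.

*Proof.* See Appendix A.

Now fix any error function. Choose a smooth $\chi:\mathcal F\to[0,1]$ that equals one near $R_d$ and whose support is compact and contains no other critical point of $\Psi$. The choices of $\Psi$ and $\chi$ involve only the constraints and the target.

The controller has a filter state $X\in\mathbb R^{3\times3}$, a disturbance estimate $\bar\Delta\in\mathbb R^3$, and a gain $\kappa>1$. For positive constants $k_R,k_X,k_\Delta,c$, define

$$
\begin{aligned}
u&=-\kappa^2(k_Re_R+k_Xe_X)-\bar\Delta, & e_X&=\tfrac12(X^TR-R^TX)^\vee,\\
\dot X&=\kappa(R-X), & \dot{\bar\Delta}&=k_\Delta\kappa\,\chi(R)\,e_R,\\
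\dot\kappa&=c\,\kappa\ln\kappa\;|R-R_d|.
\end{aligned}\tag{5}
$$

The closed loop (1), (5) is locally Lipschitz, and its state $(R,\Omega,X,\bar\Delta,\kappa)$ lies in

$$
\mathcal X=\mathcal F\times\mathbb R^3\times\mathbb R^{3\times3}\times\mathbb R^3\times(1,\infty).
$$

For the analysis, introduce

$$
\varepsilon=1/\kappa,\quad \omega=\varepsilon\Omega,\quad Z=I-R^TX,\quad m=|R-R_d|,\quad \sigma=cm\ln\kappa.
$$

A prime denotes differentiation with respect to the scaled time $\tau=\int_0^t\kappa\,dt$.

**Proposition 2 (Error Dynamics).** We have $e_X=\frac12(Z-Z^T)^\vee$ and

$$
\begin{aligned}
R'&=R\hat\omega,\qquad Z'=\hat\omega-\hat\omega Z-Z,\qquad \bar\Delta'=k_\Delta\chi e_R,\qquad\kappa'=\sigma,\\
J\omega'&=J\omega\times\omega-k_Re_R-k_Xe_X+\varepsilon^2(d-\bar\Delta)-\varepsilon\sigma J\omega.
\end{aligned}\tag{6}
$$

The energy $E=\frac12\omega\cdot J\omega+k_R\Psi+\frac12k_X|Z|^2$ satisfies

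$$
E'=-k_X|Z|^2-\varepsilon\sigma\,\omega\cdot J\omega+\varepsilon^2\omega\cdot(d-\bar\Delta). \tag{7}
$$

Call the equations for $(R,\omega,Z)$ without the last two terms of $J\omega'$ the *nominal system*. Its equilibria are the points $(R_*,0,0)$ with $e_R(R_*)=0$. If the Hessian $H$ of $\Psi$ at $R_*$ is invertible, the linearization $A$ at this equilibrium has no eigenvalue on the imaginary axis. It is Hurwitz if $H>0$, and it has a positive eigenvalue otherwise.

*Proof.* See Appendix B.

### A. Constraint Satisfaction

Equation (7) explains the gain law. Through the rescaling, the growth of $\kappa$ produces the damping coefficient $\sigma=cm\ln\kappa$, although $\Omega$ is not measured. Away from $R_d$, this coefficient outgrows any constant $D$. It vanishes at $R_d$, but a fast trajectory cannot linger there. A cross term supported near $R_d$ turns this observation into an estimate.

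**Proposition 3 (Bound on the Energy).** Let $\Psi$ be any error function, and let Assumption 1 hold. Every solution starting in $\mathcal X$ exists for all $t\ge0$. Along it, $E$ and $X$ are bounded, and $|\bar\Delta|\le C\kappa/\ln\kappa$ for some constant $C$.

*Proof.* See Appendix C.

### B. Adaptive Control

The following is the main result.

**Proposition 4 (Adaptive Attitude Control).** Let $\Psi$ be an error function, and let $k_R,k_X,k_\Delta,c$ be any positive constants. For every $J=J^T>0$ and every $d$ satisfying Assumption 1, the closed loop (1), (5) has the following properties.

(i) Every solution starting in $\mathcal X$ exists for all $t\ge0$, and $R(t)$ stays in a compact subset of $\mathcal F$. Thus (3) holds with a positive margin, which depends on the solution.

(ii) Suppose that $\Psi$ is Morse. Along every solution, $R$ converges to a critical point of $\Psi$, $\Omega\to0$, and $u$, $X$, $\bar\Delta$ are bounded. The limit is a local minimum, except for a set of initial states of measure zero in $\mathcal X$. In particular, if $\Psi$ is a navigation function, then $(R,\Omega)\to(R_d,0)$ from almost every initial state.

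(iii) Suppose that $d(t,R_d,0)=d_0$ does not depend on $t$. Along every solution with $R\to R_d$, the gain has a finite limit $\kappa_\infty$, and

$$
(R,\Omega,X,\bar\Delta)\to(R_d,0,R_d,d_0).
$$

There is a threshold $\kappa_*$, depending on the plant and the design but not on the solution, such that this convergence is exponential if $\kappa_\infty>\kappa_*$. Each equilibrium $(R_d,0,R_d,d_0,\kappa^\circ)$ with $\kappa^\circ>\kappa_*$ is Lyapunov stable, and $R\to R_d$ along all solutions starting near it.

*Proof.* See Appendix D.

Parts (i) and (iii) apply to the error function of [1] without change. For the disturbances considered there, the hypothesis of (iii) holds with $d_0=W(R_d,0)\Delta$. Part (ii) extends the conclusions $e_R\to0$, $\Omega\to0$ and boundedness of the estimate to every initial state, for any Morse error function.

The threshold $\kappa_*$ is not used in the design. Its dependence on the plant is natural: with $\kappa$ frozen, the disturbance $d=D\Omega$ makes the trace of the linearization positive for large $D$.

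The exceptional set in (ii) lies in the joint space of plant and controller states. By Fubini's theorem, almost every initialization of the controller succeeds for almost every initial state of the body.

### C. Limit on the Growth of the Disturbance

For a single sensor axis, which is the setting of [1], the exponent in (2) cannot be increased. The mechanism is finite escape with a bounded output, as identified by Mazenc, Praly and Dayawansa [20].

**Proposition 5 (Optimality of Linear Growth).** Suppose that all $r_i$ equal $r$. Let $J=I$ and $d=|\Omega|^{\alpha-1}\Omega$ with $\alpha>1$. Consider any controller

$$
\dot\xi=f(t,R,\xi),\qquad u=g(t,R,\xi),
$$

with $f,g$ continuous on $[0,\infty)\times\mathcal F\times\mathcal O$, where $\mathcal O$ is a nonempty open subset of a Euclidean space. Then there is a nonempty open set of initial states $(R,\Omega,\xi)$ from which every maximal solution has $|\Omega|\to\infty$ in finite time.

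*Proof.* See Appendix E.

The controller in Proposition 5 may use full knowledge of $J$ and $d$. The obstruction comes from the missing rate measurement.

## IV. Examples

**The configuration of [1].** The simulation in [1] has one sensor axis, three cones of half-angle $40^\circ$, and one of half-angle $20^\circ$. The axes of the larger cones are more than $83^\circ$ apart, and each is more than $70^\circ$ from the axis of the smaller cone. The caps are therefore disjoint, and (4) applies. The disturbance there is constant, so all three parts of Proposition 4 hold.

**Spacecraft torques.** Assumption 1 admits the torque $h\times\Omega$ of an unknown constant momentum bias $h$, which is unbounded in $\Omega$. It also admits the time-varying gravity-gradient torque on a circular orbit.

**A rotating reference frame.** Suppose that the target and the cone axes are fixed in a frame $Q(t)$ with $\dot Q=Q\hat\Omega_Q$. Let $\Omega_Q$ be unknown and bounded together with its first two derivatives, and suppose that $R_e=Q^TR$ is measured. Put $a=R_e^T\Omega_Q$ and $\Omega_e=\Omega-a$. Then $(R_e,\Omega_e)$ satisfies (1) with the disturbance

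$$
d-J(a\times\Omega_e+R_e^T\dot\Omega_Q)-a\times J\Omega_e-\Omega_e\times Ja-a\times Ja.
$$

This disturbance satisfies Assumption 1. Proposition 4 therefore gives constrained tracking of the moving target.

## V. Conclusions

Under Assumption 1, the controller (5) enforces pointing constraints from every initial state in $\mathcal X$, using neither rate measurements nor a model. With a navigation function it reaches the target from almost every such state. For a single sensor axis, its growth exponent is the largest possible among continuous attitude-feedback controllers.

The results are analytical, and we report no simulation or experiment. Torque limits, sampling and measurement noise are not covered. The gain $\kappa$ may diverge on the exceptional set, or when $d(t,R_d,0)$ varies in time, although the torque stays bounded for Morse $\Psi$. For overlapping cones or several body axes, the navigation function is shown to exist but is not given in closed form.

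## Appendix

### A. Proof of Proposition 1

We use two results of [6].

- **(K1)** For every smooth compact connected manifold with boundary and every interior point, there is a smooth Morse function with values in $[0,1]$ that equals one exactly on the boundary and has the given point as its only local minimum.
- **(K2)** On the planar domain described before Proposition 1, $\varphi/(1+\varphi^n)^{1/n}$ is such a function, with minimum at $\Pi(p_d)$, for all large integers $n$.

(i) The polynomial $h=\prod_i(\cos\theta_i-r_i^TR^Tv_i)$ is positive on $\mathcal F$ and zero on $\partial\mathcal F$. By the semialgebraic Sard theorem, it has finitely many critical values on SO(3). Choose $\delta>0$ such that $(0,3\delta]$ contains no critical value and $h(R_d)>3\delta$.

The flow of $\nabla h/|\nabla h|^2$ identifies $\mathcal F\cap\{h<3\delta\}$ with $(\mathcal F\cap\{h=\delta\})\times(0,3\delta)$. Hence $\mathcal F_\delta=\mathcal F\cap\{h\ge\delta\}$ is a compact manifold with boundary. It is a retract of $\mathcal F$, so it is connected.

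Stretch $(\delta,3\delta)$ onto $(0,3\delta)$ by a diffeomorphism that fixes $[2\delta,3\delta)$ pointwise. This gives a diffeomorphism from the interior of $\mathcal F_\delta$ onto $\mathcal F$ that fixes $R_d$. Let $\varphi_0$ be given by (K1) on $\mathcal F_\delta$, with minimum at $R_d$. Transporting $-\ln(1-\varphi_0)$ to $\mathcal F$ and subtracting its value at $R_d$ gives a navigation function.

(ii) By (K2), for large $n$ the function $\varphi$ is Morse and $p_d$ is its only local minimum. In the projected coordinate $y$,

$$
\nabla\ln\varphi=\frac{2(y-\Pi(p_d))}{|y-\Pi(p_d)|^2}-\frac{\nabla\beta}{n\beta}.
$$

Both $\varphi$ and $|\nabla\varphi|$ diverge at the boundary of the caps. Moreover, $-p_d$ is not a critical point when $n$ is large. Fix such an $n$. Then $\varphi_\mu(p)=\varphi(p)+2\mu(1+p\cdot p_d)$ is Morse for small $\mu$, since it is a $C^2$-small perturbation of $\varphi$.

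Let $(q_0,q)$ be a unit quaternion of $R_d^TR$, and put $p=Rr$. The bracket in (4) equals $4(q\cdot r)^2$, and $1+p\cdot p_d=2(q_0^2+(q\cdot r)^2)$. Where $p=-p_d$, the bracket attains its minimum value zero, so $\Psi$ has no critical point there.

Elsewhere, $p$ and the angle $\gamma=2\arg(q_0+\mathrm i\,q\cdot r)$ modulo $2\pi$ are coordinates, and

$$
\Psi=\varphi(p)+\mu(1+p\cdot p_d)(1-\cos\gamma).
$$

The critical points are those of $\varphi$ with $\gamma=0$ and those of $\varphi_\mu$ with $\gamma=\pi$. At these points the Hessian is block diagonal, with $\gamma\gamma$ entry $\mu(1+p\cdot p_d)\cos\gamma$. All of them are therefore nondegenerate. The only local minimum is $(p_d,0)$, which is $R_d$. Finally, the sublevel sets of $\Psi$ are compact because those of $\varphi$ are. ∎

### B. Proof of Proposition 2

Equations (6) follow by substitution, using $\dot\kappa=\sigma\kappa$. Equation (7) follows from

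$$
\Psi'=e_R\cdot\omega,\qquad\langle Z,\hat\omega\rangle=e_X\cdot\omega,\qquad\langle Z,\hat\omega Z\rangle=0.
$$

The description of the equilibria is immediate. With $R=R_*\exp\hat q$, the linearization is

$$
q'=\omega,\qquad J\omega'=-k_RHq-k_Xe_X,\qquad Z'=\hat\omega-Z. \tag{8}
$$

A number $\lambda\ne-1$ is an eigenvalue exactly when $S(\lambda)q=0$ for some nonzero $q\in\mathbb C^3$, where

$$
S(\lambda)=\lambda^2J+\frac{k_X\lambda}{\lambda+1}I+k_RH.
$$

The matrix $S(0)$ is invertible. For real $\nu\neq0$,

$$
\mathrm{Im}\,(q^*S(\mathrm i\nu)q)=\frac{k_X\nu|q|^2}{1+\nu^2}\ne0.
$$

So there is no imaginary eigenvalue.

If $H>0$ and $\mathrm{Re}\,\lambda>0$, each of the three terms of $q^*S(\lambda)q/\lambda$ has positive real part. Hence $A$ is Hurwitz. If $H$ has a negative eigenvalue, the smallest eigenvalue of $S(\lambda)$ is negative at $\lambda=0$ and positive for large real $\lambda$. It therefore vanishes at some $\lambda>0$. ∎

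### C. Proof of Proposition 3

Consider a maximal solution on $[0,T)$. In this proof, $C$ denotes constants that may depend on the plant, the design and the initial state, but not on time.

*Controller states.* Put $L=\ln\kappa\ge L_0:=\ln\kappa(0)>0$. Since $\dot L=cmL$ and $m\le2$, the gain is bounded on bounded intervals, and

$$
\int_0^T\frac{m}{L^2}\,dt\le\int_{L_0}^\infty\frac{dL}{cL^3}=\frac1{2cL_0^2}. \tag{9}
$$

The filter state $X(t)$ lies in the convex hull of $X(0)$ and SO(3). Hence $X$, $Z$ and $e_X$ are bounded.

Since $|\chi e_R|\le Cm$, we have $|\dot{\bar\Delta}|\le C\dot\kappa/\ln\kappa$. Therefore

$$
|\bar\Delta|\le|\bar\Delta(0)|+C\int_{\kappa(0)}^{\kappa}\frac{ds}{\ln s}\le\frac{C\kappa}{\ln\kappa}.
$$

By (2), the vector $\tilde d=\varepsilon(d-\bar\Delta)$ satisfies $|\tilde d|\le D|\omega|+C/L$. Multiplying (7) by $\kappa$ and using Young's inequality gives

$$
\dot E\le-c\lambda_mLm|\omega|^2+(D+1)|\omega|^2+C/L^2. \tag{10}
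$$

*Cross term.* Let $K$ be the support of $\chi$, with indicator function $\mathbf 1_K$, and put

$$
\xi(R)=\tfrac12\chi(R)(R_d^TR-R^TR_d)^\vee.
$$

Then $\dot\xi=\Xi(R)\Omega$, where $\Xi$ is smooth, compactly supported, and equal to $I$ at $R_d$. Hence $|\xi|\le Cm$ and $\|\Xi-I\|\le Cm$ on $\mathcal F$.

For $\Theta=\varepsilon\,\xi\cdot J\omega$, equations (6) give

$$
\dot\Theta=\Xi\omega\cdot J\omega+\xi\cdot\left(J\omega\times\omega-k_Re_R-k_Xe_X+\varepsilon\tilde d-2\varepsilon\sigma J\omega\right).
$$

The quantity $\varepsilon\sigma$ is bounded, $e_R$ is bounded on $K$, and $\xi$ vanishes outside $K$. Thus

$$
\dot\Theta\ge\lambda_m|\omega|^2-Cm|\omega|^2-C\,\mathbf 1_K(R)(1+|\omega|). \tag{11}
$$

*Lyapunov estimate.* Define $V=E-(D+2)\Theta/\lambda_m$. Since $|\Theta|\le C|\omega|$, we have $E/2-C\le V\le2E+C$. By (10) and (11), there is a constant $C_1$ with

$$
\dot V\le(C_1-c\lambda_mL)\,m|\omega|^2+\left[-|\omega|^2+\frac{C_1}{L^2}+C_1\mathbf 1_K(R)(1+|\omega|)\right].
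$$

The coefficient $C_1-c\lambda_mL$ is at most $C/L^2$ for all $L\ge L_0$. We estimate the bracket when $V\ge V_0$, for a sufficiently large constant $V_0\geq1$.

- If $R\in K$, then $\Psi$ and $Z$ are bounded. So $|\omega|$ is large and the bracket is negative.
- If $R\notin K$, then $m$ has a positive lower bound. So the bracket is at most $Cm/L^2$.

Also $1+|\omega|^2\le CV$ when $V\ge V_0$. Consequently

$$
\dot V\le C\,\frac m{L^2}\,V\qquad\text{whenever }V\ge V_0.
$$

By (9) and Gronwall's inequality, $V$ is bounded above, and so is $E$.

Hence $R$ stays in a compact sublevel set of $\Psi$, and $\omega$ is bounded. On every bounded time interval the state therefore stays in a compact subset of $\mathcal X$, which implies $T=\infty$. ∎

### D. Proof of Proposition 4

Part (i) follows from Proposition 3. Since $\kappa$ is nondecreasing, it is either bounded or tends to infinity. In both cases $\tau\to\infty$. We use Barbalat's lemma [21, Lemma 8.2]: if a function converges and its derivative is uniformly continuous, then the derivative tends to zero.

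**Step 1: bounded gain.** If $\kappa$ is bounded, then $\int_0^\infty m\,dt<\infty$, because $\frac d{dt}\ln\ln\kappa=cm$. Hence $\bar\Delta$ converges. By Proposition 3, the signals $\Omega=\kappa\omega$, $u$ and $\dot\Omega$ are bounded.

Barbalat's lemma applied to $\int m\,dt$ gives $R\to R_d$. Applied to $R$, it gives $\Omega\to0$. The filter equation then gives $X\to R_d$.

If $d(t,R_d,0)=d_0$, then $J\dot\Omega\to d_0-\lim\bar\Delta$. This limit must be zero, since $\Omega$ is bounded.

**Step 2: unbounded gain.** Suppose that $\kappa\to\infty$ and that $\Psi$ is Morse. We show that $\eta=(R,\omega,Z)$ converges to an equilibrium of the nominal system. The argument is the usual one for asymptotically autonomous systems [22].

The curve $\eta$ stays in a compact set $\mathcal Q=\{E\le b\}$. This set is positively invariant under the nominal flow $\phi_s$ and contains finitely many equilibria. By Proposition 3, the last two terms of $J\omega'$ in (6) tend to zero. Gronwall's inequality gives

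$$
\sup_{0\le s\le1}|\eta(\tau+s)-\phi_s(\eta(\tau))|\to0\qquad\text{as }\tau\to\infty. \tag{12}
$$

Along the nominal flow, $E'=-k_X|Z|^2$. If $E$ is constant on an interval, then $Z=0$ there, hence $\omega=0$, hence $e_R=0$. So $E\circ\phi_1<E$ except at equilibria.

Suppose that $\liminf E(\eta)<\limsup E(\eta)$. Choose $a$ strictly between these values and different from the energy of every equilibrium in $\mathcal Q$. By compactness, $E\circ\phi_1$ is bounded by a constant less than $a$ on $\{E=a\}$. By (12), at every sufficiently late time with $E(\eta(\tau))=a$,

$$
E(\eta(\tau+1))<a,\qquad \sup_{0\le s\le1}E(\eta(\tau+s))\le a+o(1).
$$

Since $E(\eta)<a$ at arbitrarily late times, every late excursion above $a$ lasts less than one unit of $\tau$ and has height $o(1)$. This contradicts $\limsup E(\eta)>a$.

Thus $E(\eta)$ converges. By (12), every limit point $\eta_*$ satisfies $E(\phi_1(\eta_*))=E(\eta_*)$ and is therefore an equilibrium. The limit set is connected and finite, so it is a single point $(R_*,0,0)$.

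**Step 3: local equations.** Let $R_*$ be a nondegenerate critical point. Write $R=R_*\exp\hat q$ and $x=(q,\omega,Z)$. Then

$$
x'=Ax+\mathcal N(x)+B\left[\varepsilon^2(d-\bar\Delta)-\varepsilon\sigma J\omega\right], \tag{13}
$$

where $Bz=(0,J^{-1}z,0)$, and $\mathcal N$ is smooth with $\mathcal N(0)=0$ and $D\mathcal N(0)=0$.

Put $w=\kappa^2x=(w_q,w_\omega,w_Z)$ and $d_*(t)=d(t,R_*,0)$, so that $|d_*|\le D$. We have

$$
|d-d_*|\le C(|q|+|\Omega|)\le 2C\varepsilon|w|.
$$

The first inequality follows from the Lipschitz condition when $|\Omega|\le1$, and from (2) otherwise. Also $\varepsilon\sigma\le2c\,\varepsilon\ln(1/\varepsilon)$ and $\kappa^2|\mathcal N(x)|\le C|x||w|$. Therefore

$$
w'=Aw+B(d_*-\bar\Delta)+f_1,\qquad|f_1|\le\delta(\rho)|w|\quad\text{if }|x|\le\rho,\ \varepsilon\le\rho. \tag{14}
$$

Here and below, $\delta(\rho)$ denotes quantities that tend to zero with $\rho$. In Steps 3 and 4, these quantities and all constants are independent of the solution.

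**Step 4: the target, and proof of (iii).** Let $R_*=R_d$, so that $H>0$ and $A$ is Hurwitz. If $d_*$ is constant, let $d_0$ be its value, and otherwise set $d_0=0$. Define

$$
\nu=d_*-d_0,\qquad e_\Delta=d_0-\bar\Delta,\qquad\Gamma z=(H^{-1}z/k_R,\,0,\,0),
$$

$$
\tilde w=w-\Gamma e_\Delta,\qquad\zeta=(|e_\Delta|^2+|\tilde w|^2)^{1/2},\qquad k_I=k_\Delta/k_R.
$$

Equation (8) gives $A\Gamma=-B$, and clearly $|w|\le C\zeta$.

Work in the region $|x|\le\rho$, $\varepsilon\le\rho$, with $\rho$ so small that $\chi=1$ there. Using $e_R=Hq+O(|q|^2)$ and $q=\varepsilon^2w_q$, we obtain

$$
e_\Delta'=-\varepsilon^2(k_Ie_\Delta+k_\Delta H\tilde w_q+f_2),\qquad \tilde w'=A\tilde w+B\nu+f_3,
$$

with $|f_2|+|f_3|\le\delta(\rho)\zeta$.

Let $P>0$ solve $A^TP+PA=-I$, and define

$$
U=|e_\Delta|^2+M\varepsilon^2\,\tilde w\cdot P\tilde w,\qquad M=k_I+k_\Delta^2\|H\|^2/k_I.
$$

Then $U\le C\zeta^2$ and $|x|\le C\varepsilon\sqrt U$. Since $\varepsilon$ is nonincreasing,

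$$
U'\le\varepsilon^2\left[-2k_I|e_\Delta|^2+2k_\Delta\|H\||e_\Delta||\tilde w|-M|\tilde w|^2+\delta(\rho)\zeta^2+C|\nu|\zeta\right].
$$

By the choice of $M$, the first three terms sum to at most $-k_I\zeta^2$. Fix $\rho$ so small that

$$
U'\le\varepsilon^2\left(-\tfrac12k_I\zeta^2+C|\nu|\zeta\right). \tag{15}
$$

Since $|\nu|\le D$, we have $U'\le0$ whenever $U$ is large. So $U$, and hence $\bar\Delta$, is bounded along any solution that remains in the region.

Now assume the hypothesis of (iii), so that $\nu=0$. From (15) and $U\le C\zeta^2$, we get $(\sqrt U)'\le-\varepsilon^2\zeta/C$ wherever $U>0$. If $U$ vanishes, it remains zero. On the other hand, $\kappa'/\ln\kappa=cm\le C\varepsilon^2\zeta$. Thus, on any interval $[t_0,t]$ spent in the region,

$$
\int_{\kappa(t_0)}^{\kappa(t)}\frac{ds}{\ln s}\le C\sqrt{U(t_0)},\qquad \dot U\le-\frac U{C\kappa}. \tag{16}
$$

Suppose that $R\to R_d$ and $\kappa\to\infty$. Since $\omega'$ is bounded, Barbalat's lemma in the time $\tau$ gives $\omega\to0$. The identity $(|Z|^2)'=2e_X\cdot\omega-2|Z|^2$ then gives $Z\to0$. So the solution eventually stays in the region, and (16) contradicts $\kappa\to\infty$. Hence $\kappa$ is bounded, and Step 1 gives the limits in (iii).

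Put $\kappa_*=1/\rho$. If $\kappa_\infty>\kappa_*$, the solution eventually stays in the region. By (16), $U$ then decays exponentially, and so do $x$, $\Omega$ and $e_\Delta$.

Finally, consider a solution starting close to an equilibrium with $\kappa^\circ>\kappa_*$. Then $\varepsilon<\rho$ for all time, and $U(0)$ is small. While the solution is in the region, $|x|\le C\sqrt{U(0)}<\rho$, so it never leaves. By (16), the total change of $\kappa$ tends to zero with $U(0)$, and $U\to0$. This proves stability and local convergence, and completes (iii).

**Step 5: velocity and torque in (ii).** By Steps 1 and 2, it remains to treat $\kappa\to\infty$ with $x\to0$ at some critical point $R_*$. The estimate $\bar\Delta$ is bounded. This follows from Step 4 if $R_*=R_d$. Otherwise $R_*$ lies outside the support of $\chi$, and $\bar\Delta$ is eventually constant.

By (14), there is a constant $C_2$ with the following property. For every $\delta>0$ there is a $\tau_0$ such that

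$$
w'=Aw+f,\qquad|f|\le\delta|w|+C_2\qquad(\tau\ge\tau_0).
$$

Moreover, $w$ grows more slowly than every exponential in $\tau$, because $x\to0$ and $(\ln\kappa)'=\varepsilon\sigma\to0$.

Let $P_s$ and $P_u$ be the stable and unstable spectral projections of $A$. Define $\mathcal G(s)=e^{As}P_s$ for $s\ge0$ and $\mathcal G(s)=-e^{As}P_u$ for $s<0$. By Proposition 2, $\|\mathcal G(s)\|\le C_3e^{-2a|s|}$ for some $a,C_3>0$. Variation of constants and subexponential growth give

$$
w(\tau)=\mathcal G(\tau-\tau_0)w(\tau_0)+\int_{\tau_0}^\infty\mathcal G(\tau-s)f(s)\,ds.
$$

For any $\tau_1\ge\tau_0$, the number $\bar w=\sup_{\tau\ge\tau_0}e^{-a|\tau-\tau_1|}|w(\tau)|$ is finite, and the formula yields

$$
\bar w\le C_3|w(\tau_0)|+\frac{2C_3}a(\delta\bar w+C_2).
$$

With $\delta=a/(4C_3)$, this bounds $|w(\tau_1)|\le\bar w$ independently of $\tau_1$.

So $w$ is bounded. It follows that $\Omega=\varepsilon w_\omega\to0$ and that $|u|\le C|w|+|\bar\Delta|$ is bounded.

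**Step 6: the exceptional set in (ii).** A Morse function has countably many critical points. It therefore suffices to fix one critical point $R_*$ that is not a local minimum. By Proposition 2, $P_u\neq0$.

If $R\to R_*$, then $\kappa\to\infty$ by Step 1. By Steps 2 and 5, for every $\rho>0$ the solution eventually satisfies

$$
|x|\le\rho,\qquad0<\varepsilon\le\rho,\qquad|\omega|\le\varepsilon,\qquad\varepsilon|\bar\Delta|\le\rho. \tag{17}
$$

Take $\rho$ so small that $\chi=0$ on this set. Then $\bar\Delta$ is constant there.

For an integer $n\geq0$, let $\Sigma_n\subset\mathcal X$ be the set of states at time $n$ whose solutions satisfy (17) for all $t\ge n$. It is closed, by continuous dependence. We show that it has measure zero if $\rho$ is small.

Fix $\bar\Delta$ and put $y=(x,\varepsilon,t)$. By (13), $y'=\mathcal Ay+g(y)$, where $\mathcal Ay=(Ax,0,\varepsilon)$ and

$$
g=\Big(\mathcal N(x)+B\big[\varepsilon^2(d(t,R,\omega/\varepsilon)-\bar\Delta)-cm\,\varepsilon\ln(1/\varepsilon)J\omega\big],\ -cm\,\varepsilon^2\ln(1/\varepsilon),\ 0\Big).
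$$

The set of $y$ satisfying (17) and $t\ge0$ is convex. On it, $g$ has Lipschitz constant $O(\rho\ln(1/\rho))$, uniformly in $\bar\Delta$, for the following reasons.

- The function $d$ is evaluated only at $|\Omega|\le1$, where it is bounded and Lipschitz. Since $|\omega|\le\varepsilon$, the term $\varepsilon^2d$ contributes $O(\rho)$.
- The terms $\mathcal N$ and $\varepsilon^2\bar\Delta$ contribute $O(\rho)$.
- The logarithmic terms contribute $O(\rho\ln(1/\rho))$, again because $|\omega|\le\varepsilon$.

Split $y$ into $y_u=P_ux$ and $y_c=(P_sx,\varepsilon,t)$. The spectrum of $\mathcal A$ has positive real part on the first component and nonpositive real part on the second. Hence there are $a>0$ and an inner product, making the two components orthogonal, such that

$$
\langle\mathcal Ay_u,y_u\rangle\ge2a|y_u|^2,\qquad\langle\mathcal Ay_c,y_c\rangle\le a|y_c|^2.
$$

Fix $\rho$ so that the Lipschitz constant of $g$ in this norm is at most $a/2$.

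Take two points of $\Sigma_n$ with the same $\bar\Delta$, $\varepsilon$ and $P_sx$. Parametrize both solutions by their own scaled time, starting from zero, and let $(z_u,z_c)$ be their difference. Then $z_c(0)=0$ and

$$
\big(|z_u|^2-|z_c|^2\big)'\ge3a\big(|z_u|^2-|z_c|^2\big).
$$

Therefore $|z_u(\tau)|^2\ge e^{3a\tau}|z_u(0)|^2$. Since (17) bounds $z_u$, the two points coincide.

In the smooth coordinates $(x,\bar\Delta,\varepsilon)$, the set $\Sigma_n$ thus meets each translate of the range of $P_u$ in at most one point. By Fubini's theorem it has measure zero. The backward flow from time $n$ to time $0$ is locally Lipschitz on its open domain, so it maps null sets to null sets. Taking the union over $n$ completes the proof of (ii). ∎

### E. Proof of Proposition 5

Fix $\xi^\circ\in\mathcal O$. For small $\delta\in(0,1)$, the compact set

$$
K=\{(R,\xi):|Rr-R_dr|\le3\delta,\ |\xi-\xi^\circ|\le2\delta\}
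$$

lies in $\mathcal F\times\mathcal O$. Indeed, its attitudes form a connected set that contains $R_d$, and the constraints depend only on $Rr$. Let $M\ge1$ bound $|f|$ and $|g|$ on $[0,1]\times K$, and put $T=\delta/(2M)$.

Write $b=\Omega/|\Omega|$. Consider the nonempty open set of initial states with

$$
|R_0r-R_dr|<\delta,\qquad|\xi_0-\xi^\circ|<\delta,\qquad|b_0-r|<\delta/2,
$$

$$
|\Omega_0|>2M,\qquad\frac{2|\Omega_0|^{1-\alpha}}{\alpha-1}<T.
$$

As long as $t\le T$ and $(R,\xi)\in K$,

$$
\tfrac d{dt}|\Omega|\ge|\Omega|^\alpha-M\ge\tfrac12|\Omega|^\alpha,\qquad|\dot b|\le\frac M{|\Omega|}\le\frac M2,\qquad\tfrac d{dt}(Rb)=R\dot b.
$$

It follows that

$$
|Rr-R_0r|\le|r-b|+|Rb-R_0b_0|+|b_0-r|\le2|b_0-r|+Mt<\tfrac32\delta,
$$

and that $|\xi-\xi_0|\le\delta/2$. So $(R,\xi)$ cannot reach the boundary of $K$ while the solution exists in $[0,T]$.

The differential inequality for $|\Omega|$ shows that the solution ceases to exist no later than $2|\Omega_0|^{1-\alpha}/(\alpha-1)<T$. Since $(R,\xi)$ stays in $K$ and $|\Omega|$ is increasing, we must have $|\Omega|\to\infty$. ∎
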